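# The linear product bound is asymptotically sharp for deep fully connected polynomial neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a neural network with a polynomial activation to data amounts to solving a polynomial system. Homotopy continuation can find all its solutions, but the number of paths grows very quickly with the depth. We show that this growth belongs to the problem itself. Consider a fully connected network of fixed width $m$ and depth $n$, with any polynomial activation of degree $d\ge2$. For generic data at the interpolation threshold, the number of distinct complex network functions that fit the data is $d^{\kappa n^2/2+O(n\log n)}$. Here $\kappa=m^2$ if the activation is a shifted power, and $\kappa=m^2+m$ otherwise. The degree of the variety of network functions has the same asymptotics. Hence a linear product homotopy is optimal to leading order in the exponent. If some level of the activation is attained at $d$ distinct real points, the formula also gives the largest number of real solutions and the largest number of distinct loss values at local minima. This covers the quadratic and quartic Legendre approximations of ReLU.

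**Highlights**

- The number of solutions and the degree of deep fully connected polynomial networks are determined to leading order in the exponent.
- A linear product start system attains this order, while a total degree start system doubles the exponent.
- Real solutions and spurious local minima can attain the same order.

**Keywords:** linear product structure; polynomial neural networks; homotopy continuation; degree; local minima

## 1. Introduction

When the activation is a polynomial, training a neural network becomes a problem in algebraic geometry, and homotopy continuation [2, 3] can in principle compute every solution. Chen, Hao and He [1] followed this route with Legendre approximations of ReLU. They exploited the linear product structure of the equations and derived an initialization strategy aimed at reaching all local minima. Their estimate of the number of solutions is doubly exponential in the depth. In their computation with width two and four hidden layers, 27,283,365 paths produced 129 real solutions. This leaves a basic question open: how many solutions does a deep network have, and could a better start system avoid most of the paths?

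Bézout-type upper bounds appear in [4] and, for critical points of linear networks, in [5, 6]. The intrinsic quantity behind them is the degree of the variety of network functions [7]. Dimension and degree are singled out in [8] as the two fundamental invariants of this variety. Much is now known about its dimension and about identifiability [9, 10]. Enumerative results for fully connected networks mostly concern one hidden layer [11, 12]; for deeper networks, [12] describes how the Euclidean distance degree depends on the output dimension. The closest result is the exact degree formula of Shahverdi, Marchetti and Kohn [13] for convolutional networks with monomial activation. It uses the fact that such a network vanishes identically only if a filter vanishes. As they point out, this fails for fully connected networks, where neurons can cancel. Such cancellations could absorb most of a Bézout bound. To our knowledge, the growth of the degree with depth has not been determined for any fixed width $m\ge2$.

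In this paper we determine that growth for every width, every input dimension and every nonlinear polynomial activation. The lower bound comes from inserting one layer and $\kappa$ samples at a time. Every old solution survives the insertion and splits into exponentially many new ones. The construction also works over the reals, and so it yields sharp counts of local minima.

Several ideas behind the construction are classical. Producing real solutions from separated scales goes back to Viro [14]. The multiplication of preimages with depth is used in [15], and nearly linear layers are used in [16]. Reading a vector from several consecutive scalar observations is the idea of delay embeddings [17].

## 2. Problem setup and the number of solutions

Let $\sigma$ be a real polynomial of degree $d\ge2$. A network with $p\ge1$ inputs, $n$ hidden layers of width $m$ and one output is

$$
y(x;\theta)=W^{n+1}f^n+b^{n+1},\qquad f^\ell=\sigma(W^\ell f^{\ell-1}+b^\ell),\quad 1\le \ell\le n,\qquad f^0=x. \tag{1}
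$$

We call $n$ the depth and write $\theta^\ell=(W^\ell,b^\ell)$. Let $V_n$ be the Zariski closure of the set of polynomials $y(\cdot\,;\theta)$ with complex $\theta$. It is irreducible, and we put $\delta_n=\dim V_n$. The square interpolation problem is

$$
f\in V_n,\qquad f(x_i)=y_i,\quad i=1,\dots,\delta_n. \tag{2}
$$

We count functions, so symmetries of the parameters contribute nothing. Besides $\deg V_n$, we study three numbers.

- **Complex solutions.** $S_n$ is the number of solutions of (2) for generic complex data. It is finite because $\delta_n$ generic point evaluations are local coordinates at a generic point of $V_n$. For generic data the solutions avoid any given proper subvariety of $V_n$, so they are all of the form (1).
- **Real solutions.** $S_n^{\mathbb R}$ is the largest $R$ such that, on some nonempty open set of real data, (2) has at least $R$ solutions of the form (1) with real $\theta$.
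- **Local minima.** $\Lambda_n$ is the largest number of distinct values taken by $\mathcal L(\theta)=\sum_i(y(x_i;\theta)-y_i)^2$ at its local minima in the real parameter space. The maximum is over all finite real data sets.

We call $\sigma$ a *pure power* if $\sigma(t)=\alpha(t-t_0)^d+\beta$. We call it *real-split* if $\sigma-c$ has $d$ distinct real roots for some $c$. Every quadratic has both properties. Set

$$
a=\begin{cases}m&\text{if }\sigma\text{ is a pure power},\\ m+1&\text{otherwise},\end{cases}\qquad\qquad \kappa=ma .
$$

## 3. Linear product structure and the upper bound

If $\sigma$ is a pure power, an invertible affine change of each $\theta^\ell$ reduces it to $t^d$. The function is then unchanged when the incoming weights and bias of a neuron are multiplied by $c\ne0$ and its outgoing weights by $c^{-d}$. In this case we *normalize* the first weight of every hidden neuron to be $1$. Normalized networks are dense in $V_n$. For other activations no normalization is made.

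The numbers of free parameters in the layers are

$$
k_1=m(p+a-m),\qquad k_2=\dots=k_n=\kappa,\qquad k_{n+1}=m+1 .
$$

Let $P=\sum_\ell k_\ell$. The output has degree at most $d^{n+1-\ell}$ in $\theta^\ell$. This leads to the linear product start system

$$
G_i(\theta)=\prod_{\ell=1}^{n+1}\ \prod_{j=1}^{d^{n+1-\ell}}L_{i\ell j}(\theta^\ell),\qquad i=1,\dots,P,
$$

where the $L_{i\ell j}$ are generic affine functions. Its solutions are found by linear algebra, and their number is

$$
B_n=\frac{P!}{k_1!\cdots k_{n+1}!}\prod_{\ell=1}^{n+1}d^{(n+1-\ell)k_\ell}.
$$

Since the multinomial coefficient is at most $(n+1)^P$,

$$
\log_dB_n\le \tfrac12\kappa n(n-1)+nk_1+P\log_d(n+1). \tag{3}
$$

Let $F(\theta)=0$ consist of the $\delta_n$ equations $y(x_i;\theta)=y_i$ and $P-\delta_n$ generic affine equations. For a generic complex number $\gamma$, the homotopy is

$$
H(\theta,t)=(1-t)F(\theta)+\gamma tG(\theta)=0. \tag{4}
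$$

**Theorem 3.1 (Upper bound).** *We have*

$$
S_n^{\mathbb R}\le S_n\le\deg V_n\le B_n,\qquad \Lambda_n\le 6^PB_n .
$$

*For generic data, the $B_n$ paths of (4) find all $S_n$ solutions of (2).*

The proof, which uses standard tools, is in Appendix A.1.

## 4. Theoretical analysis of the sharpness of the bound

Put $r=\lceil\log_2(2m)\rceil$. The next theorem is the main step.

**Theorem 4.1 (Lower bound).** *There is an integer $n_*\ge3r+1$, depending only on $\sigma,m,p$, such that for all $n\ge n_*$ we have $\delta_{n+1}=\delta_n+\kappa$ and*

$$
\log_dS_n\ \ge\ \kappa\left[\binom{n-3r-1}{2}-\binom{n_*-3r-1}{2}\right]. \tag{5}
$$

*If $\sigma$ is real-split, (5) also holds for $S_n^{\mathbb R}$ and for $\Lambda_n$. If $p\ge m$, one can take $n_*=3r+1$.*

The proof is in Appendix A.2. Combining (3), (5) and Theorem 3.1 gives the following result.

**Theorem 4.2 (Sharp growth).** *Fix $\sigma$, $m$ and $p$. As $n\to\infty$, each of $S_n$, $\deg V_n$ and $B_n$ equals*

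$$
d^{\,\kappa n^2/2+O(n\log n)} .
$$

*If $\sigma$ is real-split, the same holds for $S_n^{\mathbb R}$ and $\Lambda_n$.*

*If $m\le p\le2m$ and $n\ge3r+1$, the error in the exponent is $O(\kappa n\log(2mn))$ with an absolute constant. In that range the leading term is therefore correct whenever $n/\log(2m)\to\infty$.*

**Remark 4.1.** We record two consequences.

- **Optimal start systems.** The homotopy (4) tracks $S_n^{1+o(1)}$ paths, and any homotopy that finds all solutions needs at least $S_n$. Each interpolation equation has total degree between $d^n$ and $2d^n$ in $\theta$. A total degree homotopy therefore tracks $S_n^{2+o(1)}$ paths.
- **Re-initialization.** Let $\sigma$ be real-split. On an open set of real data, a training method that returns one network per run needs $d^{\kappa n^2/2-O(n)}$ runs to list all functions of zero loss, however it is initialized.

## 5. Examples

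### 5.1. The mechanism at width one

The following informal example is not used in the proofs. Compose the layers $z\mapsto z+u_\ell z^2$ for $\ell=1,\dots,n$. Take inputs $x_1\gg x_2\gg\dots\gg x_n>0$, all with label $0$, and take $u_\ell\approx-1/x_\ell$.

The input $x_\ell$ passes almost unchanged through the layers before $\ell$. A very small adjustment of $u_\ell$ then sends it to any of the $2^{n-\ell}$ zeros of the remaining layers. The adjustment barely affects the smaller inputs. The choices multiply to $2^{n(n-1)/2}$.

At width $m$, a layer can steer $a$ inputs, and each has about $d^{m(n-\ell)}$ possible destinations. The proof must also make these $m$-dimensional choices visible through a single input direction and a single output, and show that they give different functions.

### 5.2. Legendre approximations of ReLU

The two activations used in the homotopy computations of [1] are

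$$
\mathcal P_2(t)=\tfrac{15}{32}t^2+\tfrac12t+\tfrac3{32},\qquad
\mathcal P_4(t)=-\tfrac{105}{256}t^4+\tfrac{105}{128}t^2+\tfrac12t+\tfrac{15}{256}.
$$

The first is a real-split pure power. The second has a linear term but no cubic term, so it is not a pure power. Its signs at $-\infty,-\frac45,-\frac13,0,+\infty$ alternate, so it is real-split. The leading terms of the base-2 logarithms are as follows.

| Activation | $\kappa$ | $S_n,\ S_n^{\mathbb R},\ \Lambda_n$ | Linear product paths | Total degree paths |
|---|---|---|---|---|
| $\mathcal P_2$ | $m^2$ | $m^2n^2/2$ | $m^2n^2/2$ | $m^2n^2$ |
| $\mathcal P_4$ | $m(m+1)$ | $m(m+1)n^2$ | $m(m+1)n^2$ | $2m(m+1)n^2$ |

In particular, the width-two quadratic networks with scalar input considered in [1] can have $2^{(2+o(1))n^2}$ local minima with different losses, and the constant $2$ in the exponent is best possible.

## 6. Conclusion

For deep fully connected polynomial networks, the linear product structure gives the true number of solutions to leading order in the exponent. It gives the degree of the function space to the same accuracy and, for real-split activations, the largest numbers of real solutions and of locally minimal loss values.

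The complex count holds for almost all data. The real counts are worst-case statements, and our data sets have widely separated scales. We have not determined the term of order $n\log n$, and our value of $n_*$ is not explicit when $p<m$. The number of real solutions for random data and the corresponding problem for ReLU itself are not settled here.

## Appendix

### A.1. Proof of Theorem 3.1

We use the following form of Bézout's inequality.

**(B)** Split the variables into groups of sizes $k_1,\dots,k_s$. Take any family of polynomials of degree at most $D_\ell$ in the $\ell$-th group, where $D_\ell\ge1$. Its complex zero set has at most

$$
\frac{(k_1+\dots+k_s)!}{k_1!\cdots k_s!}\prod_\ell D_\ell^{k_\ell}
$$

irreducible components. Indeed, the zero set is an open part of a linear section of the Segre–Veronese variety, whose degree is this number. A linear section of a variety has at most as many components as the degree of the variety [18, Theorem 1].

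**Solutions.** The last fact gives $S_n\le\deg V_n$. An open set of real data contains generic data, so $S_n^{\mathbb R}\le S_n$.

A generic affine subspace of codimension $\delta_n$ meets $V_n$ in $\deg V_n$ points, all of them normalized networks. Its preimage in $\mathbb C^P$ thus has at least $\deg V_n$ components. By (B), $\deg V_n\le B_n$.

**The homotopy.** For generic data, the fiber in $\mathbb C^P$ over each solution of (2) has pure dimension $P-\delta_n$. The generic affine equations cut it in a nonempty finite set. So every solution of (2) is represented by an isolated zero of $F$. A generic multihomogeneous homotopy reaches every isolated zero of a square system whose degrees in each group are at most those of the start system [3; 2, Chapter 8]. This applies to (4).

**Local minima.** The partial derivatives of $\mathcal L$ have degree at most $2d^{n+1-\ell}$ in $\theta^\ell$, and $\mathcal L$ is constant on each irreducible component of its complex critical set. If $\sigma$ is not a pure power, (B) gives $\Lambda_n\le2^PB_n$.

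For a pure power, rescaling a neuron preserves critical points and their values. Working from the first layer to the last, we can arrange that each hidden row of $(W^\ell,b^\ell)$ either has an entry equal to $1$ or has first entry $0$. A row with $k+1$ entries gives $k+2\le3^k$ cases. Hence every critical value is a critical value of the restriction of $\mathcal L$ to one of at most $3^P$ affine subspaces, each with $k_\ell$ free coordinates in layer $\ell$. Applying (B) to each gives $\Lambda_n\le6^PB_n$. $\square$

### A.2. Proof of Theorem 4.1

**Notation for the proof**

- **The field.** We take $\mathbb K=\mathbb C$. If $\sigma$ is real-split, the whole argument also applies with $\mathbb K=\mathbb R$. Parameters and samples lie in $\mathbb K$. We put $D=d^r$, so $D\ge2m$.

- **Persistence.** A zero of a square system is *regular* if the Jacobian there is invertible. Suppose holomorphic systems converge uniformly on a complex neighborhood of a regular zero of their limit. Then they eventually have regular zeros converging to it. These zeros are real if the systems and the limiting zero are real, by local uniqueness.

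- **Heads and tails.** A *tail of depth $k$* is a network function (1) with $m$ inputs and $k$ hidden layers. We write $\theta=(\psi,\eta)$ and $y(\cdot\,;\theta)=T_\eta\circ\Gamma_\psi$. The *head* $\Gamma_\psi=f^r$ consists of the first $r$ layers, and $T_\eta$ is a tail of depth $n-r$.

- **Contact points.** For a polynomial $T$ on $\mathbb K^m$ and $v\ne0$, let
$$
J_{T,v}=(T,\partial_vT,\dots,\partial_v^{m-1}T).
$$
A *contact point* of $(T,v)$ is a regular zero of $J_{T,v}$ in $\mathbb K^m$. Rescaling $v$ does not change the contact points. We call $T$ *$Q$-rich* if $(T,v)$ has at least $Q$ contact points for every $v\in\mathbb K^m\setminus\{0\}$. By persistence and compactness of the unit sphere, this is an open condition on polynomials of bounded degree.

- **Top coefficients.** For a tail $T$ of depth $k\ge r$, let $\pi_{T,v}(z)$ be the vector of coefficients of $\xi^{d^k-1},\dots,\xi^{d^k-D}$ in $T(z+\xi v)$. Since $\deg T\le d^k$, its entries have degree at most $D$ in $z$.

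- **Inserted layers.** Let $\lambda=(A,b)$, with $A$ an invertible $m\times m$ matrix and all $\sigma'(b_j)\ne0$. Define
$$
\Phi_\lambda(u)=A^{-1}\operatorname{diag}(\sigma'(b))^{-1}\big(\sigma(b+Au)-\sigma(b)\big)=u+O(\|u\|^2).
$$
We call $\lambda$ *split* if each polynomial $\sigma-\sigma(b_j)$ has $d$ distinct roots in $\mathbb K$. Then $\Phi_\lambda$ has exactly $d^m$ zeros, all regular and in $\mathbb K^m$. If $M$ is invertible and $T$ is a tail of depth $k$, then $z\mapsto T(M^{-1}\Phi_\lambda(Mz))$ is a tail of depth $k+1$, because adjacent affine maps merge.

#### Rich tails

**Lemma A.1.** *As $\rho\to0$, let $T_\rho\to T$ among polynomials of bounded degree, and let $\lambda_\rho\to\lambda$ with $\lambda$ split. Let $M=M_\rho$ be invertible matrices with $\varepsilon_\rho=\|M\|^2\|M^{-1}\|\to0$. Put $\Psi_\rho(z)=M^{-1}\Phi_{\lambda_\rho}(Mz)$. If $T$ is $Q$-rich, then $T_\rho\circ\Psi_\rho$ is $d^mQ$-rich for small $\rho$.*

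*Proof.* Otherwise there are directions $v_\rho$ with fewer than $d^mQ$ contact points along a sequence $\rho\to0$. Note that $\|M\|\le\varepsilon_\rho\to0$.

Fix a zero $\zeta$ of $\Phi_\lambda$. For $z$ in any bounded subset of $\mathbb C^m$ and small $\rho$, the equation $\Phi_{\lambda_\rho}(u)=Mz$ has a unique solution $u_\rho(z)$ near $\zeta$. It satisfies $u_\rho(z)-u_\rho(0)=O(\|M\|)$. Rescale $v_\rho$ so that

$$
w_\rho=M^{-1}\,\Phi'_{\lambda_\rho}(u_\rho(0))\,Mv_\rho
$$

is a unit vector, where the prime denotes the Jacobian. Then $Mv_\rho=O(\|M\|)$, and Taylor's formula gives

$$
\Psi_\rho\big(M^{-1}u_\rho(z)+\xi v_\rho\big)=z+\xi w_\rho+O(\varepsilon_\rho),
$$

uniformly for bounded complex $(z,\xi)$.

Pass to a subsequence with $w_\rho\to w$. By Cauchy's estimates,

$$
J_{T_\rho\circ\Psi_\rho,\,v_\rho}\big(M^{-1}u_\rho(z)\big)\longrightarrow J_{T,w}(z)
$$

locally uniformly. The map $z\mapsto M^{-1}u_\rho(z)$ is an inverse branch of $\Psi_\rho$. So $Q$ contact points of $(T,w)$ persist and give $Q$ contact points of $(T_\rho\circ\Psi_\rho,v_\rho)$, whose images under $M$ tend to $\zeta$.

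Repeating this for all $d^m$ zeros $\zeta$ gives $d^mQ$ distinct contact points, a contradiction. $\square$

**Lemma A.2.**

1. *For each $k\ge r+1$ there is a $d^{m(k-r-1)}$-rich tail of depth $k$.*
2. *For each $k\ge r$ and $v\ne0$ there is a tail $T$ of depth $k$ such that the Jacobian of $\pi_{T,v}$ has rank $m$ at some point.*

*Proof.* We first construct a tail $g$ of depth $r$ such that $(g,e_1)$ has a contact point and the coefficient of $z_1^D$ in $g$ is nonzero.

Choose distinct nonempty sets $I_2,\dots,I_m\subseteq\{0,\dots,r-1\}$. Choose $b_0$ such that $\sigma-\sigma(b_0)$ has $d$ distinct roots in $\mathbb K$. Starting from $u^0=z_1$ and $w_j^0=\epsilon z_j$ for $j\ge2$, define

$$
u^{k+1}=\sigma(u^k),\qquad
w_j^{k+1}=\begin{cases}\sigma(u^k+w_j^k)-\sigma(u^k),&k\in I_j,\\ \sigma(b_0+w_j^k)-\sigma(b_0),&k\notin I_j.\end{cases}
$$

Each step uses $m$ neurons. Hence $g^\epsilon=c+u^r+\epsilon^{-1}\sum_{j\ge2}w_j^r$ is a tail of depth $r$. As $\epsilon\to0$ it converges to

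$$
g^0(z)=c+q_1(z_1)+\sum_{j\ge2}z_jq_j(z_1).
$$

Here $q_1=\sigma^{\circ r}$, and for $j\ge2$ the polynomial $q_j$ is a nonzero multiple of $\prod_{k\in I_j}\sigma'\circ\sigma^{\circ k}$. The degrees $(d-1)\sum_{k\in I_j}d^k$ are distinct and lie strictly between $0$ and $D$. So $1,q_1,\dots,q_m$ are linearly independent.

Choose $s\in\mathbb K$ at which the Wronskians of

$$
(1,q_2,\dots,q_m),\qquad(1,q_1,\dots,q_m),\qquad(q_2,\dots,q_m)
$$

are all nonzero. By the first, we can choose $c,z_2,\dots,z_m$ so that $g^0$, as a function of $z_1$, vanishes to order at least $m$ at $s$. By the second, the order is exactly $m$. The Jacobian determinant of $J_{g^0,e_1}$ at this point is $\pm\partial_1^mg^0$ times the third Wronskian, so it is nonzero. By persistence, $g=g^\epsilon$ has a contact point for small $\epsilon\ne0$. Also $g(z_1,0,\dots,0)=c+q_1(z_1)$ has degree $D$.

*Part 1.* By persistence there is $\alpha>0$ such that $(g,v)$ has a contact point whenever $v\neq0$ and $|v_j|\le\alpha|v_1|$ for all $j\ge2$.

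Let $\varphi(t)=(\sigma(b_0+t)-\sigma(b_0))/\sigma'(b_0)$. The sum of $1/\varphi'$ over the roots of $\varphi$ is zero, so some root $\tau$ has $\mu=\varphi'(\tau)\ne1$. Let $\Phi$ apply $\varphi$ to each coordinate. At its zeros $\zeta_0=0$ and $\zeta_j=\tau e_j$, its Jacobians are

$$
E_0=I,\qquad E_j=I+(\mu-1)e_je_j^T .
$$

The row vectors $\mathbf 1^TE_j$ span $\mathbb K^m$. Hence there is $c_0>0$ such that every $v\ne0$ satisfies $|\mathbf 1^TE_jv|\ge c_0\|E_jv\|$ for some $j$. Put $Lz=(\mathbf 1^Tz,c_0\alpha z_2,\dots,c_0\alpha z_m)$. For that $j$, the pair $(g\circ LE_j,v)$ has a contact point.

The tails $T_\rho(z)=g(L\Phi(z)/\rho)$ have depth $r+1$ and satisfy $T_\rho(\zeta_j+\rho z)\to g(LE_jz)$. By persistence and compactness of the unit sphere, $T_\rho$ is $1$-rich for small $\rho$. Larger depths follow by repeated use of Lemma A.1 with the layer $\Phi$ and $M=\rho I$.

*Part 2.* After a linear change of variables, $v=e_1$. Take $T=\sigma^{\circ(k-r)}\circ g$ and write

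$$
g(z+\xi e_1)=\sum_{i=0}^Dg_i(z)\xi^{D-i},
$$

where $g_0$ is a nonzero constant. The $i$-th entry of $\pi_{T,e_1}$ is a nonzero constant times $g_i$, plus a polynomial in $g_1,\dots,g_{i-1}$. So $\pi_{T,e_1}$ has the same rank as $(g_1,\dots,g_D)$. The entries of $J_{g,e_1}$ are nonzero multiples of $g_D,\dots,g_{D-m+1}$, so this rank is $m$ at the contact point. $\square$

#### The head and the steering equations

On the first coordinate axis, write

$$
\Gamma_\psi(te_1)=\sum_{k=0}^Dc_k(\psi)t^{D-k},\qquad C_\psi=[c_0(\psi)\ \cdots\ c_{m-1}(\psi)]\in\mathbb K^{m\times m}.
$$

**Lemma A.3.** *The polynomial $\det C_\psi$ is not identically zero.*

*Proof.* Let $\mathcal E_k\subset\mathbb K[t]$ be the span of $1$ and the entries of $f^k(te_1)$, and let $j_k=\min(m,d^k+1)$. We choose the layers so that $\mathcal E_k$ contains a polynomial of degree $d^k-i$ for each $0\le i<j_k$. This holds for $\mathcal E_0=\operatorname{span}(1,t)$.

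Suppose it holds for $k$. The span of $\{\sigma(h):h\in\mathcal E_k\}$ contains every $h^d$, as one sees by scaling $h$. By polarization it contains all products of $d$ elements of $\mathcal E_k$. It therefore contains a polynomial of degree $d^{k+1}-i$ for each $0\le i\le d(j_k-1)$.

Since $j_{k+1}\le d(j_k-1)+1$, we can choose $j_{k+1}\le m$ neurons $\sigma(h)$ whose vectors of top $j_{k+1}$ coefficients are independent. This completes the induction. At layer $r$ we have $j_r=m$, and the choice makes $C_\psi$ invertible. $\square$

Let $\omega(s)=(s^D,s^{D-1},\dots,s^{D-m+1})^T$. From now on $\lambda=(A,b)$ has $\kappa$ free coordinates. For a pure power, $b=(b_0,\dots,b_0)$ is fixed and only $A$ varies. Otherwise both vary.

**Lemma A.4.** *There are distinct nonzero $s_1,\dots,s_a\in\mathbb K$ and a split $\lambda_0$ that is a regular zero of the $\kappa$ equations*

$$
\Phi_\lambda(\omega(s_i))=0,\qquad i=1,\dots,a .
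$$

*Proof.* Removing an invertible matrix factor, we may consider the equations $\sigma(b+A\omega(s_i))=\sigma(b)$. Take $s_i=i$ for $i\le m$. By the Vandermonde formula, the values of $\omega$ at any $m$ distinct nonzero points are independent.

For a pure power, let $\tau\ne0$ satisfy $\sigma(b_0+\tau)=\sigma(b_0)$ and define $A$ by $A\omega(s_i)=\tau e_i$. The zero is regular because the roots are simple and the $\omega(s_i)$ form a basis.

Now suppose $\sigma$ is not a pure power, so $d\ge3$. For three simple roots $\tau_0(c),\tau_1(c),\tau_2(c)$ of $\sigma-c$, put

$$
\chi(c)=\frac{\tau_2(c)-\tau_0(c)}{\tau_1(c)-\tau_0(c)}.
$$

*Claim.* For every small nonzero $\beta\in\mathbb K$, there are a level $c$ with $d$ distinct roots in $\mathbb K$ and a choice of three of them such that $\chi(c)=\beta$ and $\chi'(c)\ne0$.

For $\mathbb K=\mathbb C$, take a critical point $t_*$ and put $c_*=\sigma(t_*)$. Since $\sigma$ is not a pure power, $\sigma-c_*$ has another root. With $c=c_*+u^{d!}$, all roots are holomorphic in $u$ near $0$, and they are distinct for small $u\ne0$. Let $\tau_0$ and $\tau_2$ tend to $t_*$, and let $\tau_1$ tend to another root. Then $\chi$ is a nonconstant holomorphic function of $u$ vanishing at $0$. The claim follows from the open mapping theorem, since the zeros of its derivative are isolated.

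For $\mathbb K=\mathbb R$, all critical points are real and simple by Rolle's theorem. The levels with $d$ distinct real roots form an interval, whose upper endpoint $c_*$ is the smallest local maximum value. With $c=c_*-u^2$, all roots are real analytic in $u$ near $0$. Let $\tau_0,\tau_2$ merge at a double root of $\sigma-c_*$. As $d\ge3$, we can let $\tau_1$ tend to a different root. Then $\chi$ has a simple zero at $u=0$, which proves the claim.

Take $s_{m+1}>0$ small and write $\omega(s_{m+1})=\sum_{i\le m}\beta_i\omega(s_i)$. All $\beta_i$ are small and nonzero. The equations decouple by neurons. For neuron $j$, use the unknowns $b_j$ and $t_i=b_j+(A\omega(s_i))_j$, $i\le m$. Its equations are

$$
\sigma(t_i)=\sigma(b_j)\quad(i\le m),\qquad
\sigma\Big(b_j+\sum_{i\le m}\beta_i(t_i-b_j)\Big)=\sigma(b_j).
$$

Apply the claim with $\beta=\beta_j$. A solution is $b_j=\tau_0$, $t_j=\tau_1$, and $t_i=\tau_0$ for $i\ne j$.

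The first $m$ equations have independent differentials and define a curve parametrized by $c=\sigma(b_j)$. Along this curve, the difference of the two sides of the last equation has derivative $-\sigma'(\tau_2)\chi'(c)(\tau_1-\tau_0)\ne0$. So the solution is regular. Finally, $A\omega(s_j)$ is a nonzero multiple of $e_j$ for each $j\le m$, so $A$ is invertible. $\square$

#### Inserting one layer

An *$(n,R,Q)$-configuration* consists of $\delta_n$ samples $(x_j,y_j)$ and a nonempty finite set $\Theta$ of at least $R$ parameter vectors of depth $n$, with three properties:

1. Each $\theta\in\Theta$ fits the samples, and the sample map $\theta\mapsto(y(x_j;\theta))_j$ has rank $\delta_n$ there.
2. The functions $y(\cdot\,;\theta)$, $\theta\in\Theta$, are distinct.
3. The tail of each $\theta\in\Theta$ is $Q$-rich.

**Proposition A.5.** *Let $n\ge2r$ and $Q\ge1$, and suppose an $(n,R,Q)$-configuration exists. Then $\delta_{n+1}\ge\delta_n+\kappa$. If equality holds, there is an*

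$$
\big(n+1,\ R\,(Q/D^m)^a,\ d^mQ\big)\text{-configuration}.
$$

*Proof.* **Step 1: the new layer.** For $\det C_\psi\ne0$ and small $\rho>0$, set

$$
M=\operatorname{diag}(\rho^D,\rho^{D-1},\dots,\rho^{D-m+1})\,C_\psi^{-1},\qquad u(s)=M\,\Gamma_\psi(se_1/\rho).
$$

The entries of $u(s)$ are polynomials in $s,\rho,\psi$ and $1/\det C_\psi$, and $u(s)=\omega(s)$ at $\rho=0$. Since $D\ge2m$,

$$
\|M\|=O(\rho^{D-m+1}),\qquad\|M^{-1}\|=O(\rho^{-D}),\qquad\|M\|^2\|M^{-1}\|=O(\rho^2). \tag{6}
$$

All estimates in this step are locally uniform in the remaining variables, which may be complex.

Let $\mathbf z=(z_1,\dots,z_a)$ with $z_i\in\mathbb C^m$. By Lemma A.4 and the implicit function theorem, the equations

$$
\Phi_\lambda(u(s_i))=Mz_i,\qquad i=1,\dots,a,
$$

have a unique solution $\lambda=\lambda(\psi,\rho,\mathbf z)$ near $\lambda_0$. It is holomorphic, also at $\rho=0$, where it equals $\lambda_0$. It differs from $\lambda(\psi,\rho,0)$ by $O(\|M\|)$. Define

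$$
\Psi(w)=M^{-1}\Phi_\lambda(Mw),\qquad Y_\rho(x;\theta,\mathbf z)=T_\eta\big(\Psi(\Gamma_\psi(x))\big).
$$

This is a network of depth $n+1$ with head $\Gamma_\psi$ and tail $T_\eta\circ\Psi$. Its parameters are holomorphic in $(\theta,\mathbf z)$, and they lie in $\mathbb K$ when $(\theta,\mathbf z)$ does. By (6), $\Psi(w)=w+O(\rho^2)$ on bounded sets. Therefore

$$
Y_\rho(x;\theta,\mathbf z)\longrightarrow y(x;\theta)\qquad(\rho\to0). \tag{7}
$$

We next describe $Y_\rho$ near the distant inputs $s_ie_1/\rho$. Consider the velocity

$$
U_i(\psi,\rho)=M^{-1}\,\Phi'_{\lambda(\psi,\rho,0)}(u(s_i))\,u'(s_i).
$$

It is meromorphic at $\rho=0$. By implicit differentiation, its Laurent coefficients are polynomials over $\mathbb K$ in $\psi$ and $1/\det C_\psi$. Moreover,

$$
MU_i\longrightarrow\Phi'_{\lambda_0}(\omega(s_i))\,\omega'(s_i)\ne0 .
$$

Let $\rho^{-\nu_i}v_i(\psi)$ be the first term of the Laurent series that does not vanish identically in $\psi$. The last limit and (6) force $\nu_i\ge D-m+1$.

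Put $x_i(\xi)=\rho^{-1}(s_i+\rho^{\nu_i}\xi)e_1$. These inputs do not depend on $\theta$ or $\mathbf z$. Taylor's formula gives

$$
\begin{aligned}
\Psi\big(\Gamma_\psi(x_i(\xi))\big)
&=z_i+\xi\rho^{\nu_i}U_i+O\big(\|M^{-1}\|(\|M\|\rho^{\nu_i}+\rho^{2\nu_i})\big)\\
&=z_i+\xi v_i(\psi)+O(\rho).
\end{aligned}
$$

Consequently,

$$
Y_\rho(x_i(\xi);\theta,\mathbf z)\longrightarrow T_\eta\big(z_i+\xi v_i(\psi)\big). \tag{8}
$$

**Step 2: general position.** Let $\mathcal U$ be the set of $\theta$ such that $\det C_\psi\ne0$ and, for every $i$, $v_i(\psi)\ne0$ and $\pi_{T_\eta,v_i(\psi)}$ has rank $m$ at some point. For each $i$ these conditions define a Zariski open set, which is nonempty by Lemmas A.3 and A.2(2). So $\mathcal U$ is open and dense in the parameter space over $\mathbb K$.

The sample map is a submersion near each point of $\Theta$. It sends the part of a small neighborhood lying in $\mathcal U$ to a set that is open and dense near the label vector. Finitely many such sets intersect. After a small change of the labels and of $\Theta$, we may thus assume $\Theta\subset\mathcal U$. The rank condition, distinctness and richness are open, so they are preserved.

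**Step 3: the new labels.** For $\theta\in\Theta$ and $i\le a$, write $T=T_\eta$ and $v=v_i(\psi)$. Consider the equations in $z\in\mathbb K^m$

$$
T(z+khv)=\hat y_k,\qquad k=0,\dots,m-1. \tag{9}
$$

The forward differences of orders $j=0,\dots,m-1$ of the left sides, divided by $h^j$, converge to $J_{T,v}$ as $h\to0$. So we can fix a small $h>0$ such that, for all sufficiently small $\hat y\in\mathbb K^m$, system (9) has at least $Q$ regular solutions for every pair $(\theta,i)$.

The points where $\pi_{T,v}$ has rank less than $m$ form a proper algebraic subset. Its image under the left side of (9) has measure zero. We fix $\hat y$ outside these finitely many images. Then every solution of (9) is an isolated point of its fiber under $\pi_{T,v}$. By (B), a fiber has at most $D^m$ isolated points.

We can therefore select a set $Z_{\theta,i}$ of at least $Q/D^m$ regular solutions of (9) for which the polynomials $\xi\mapsto T(z+\xi v)$ are pairwise distinct.

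**Step 4: the enlarged system.** Add the $\kappa$ samples

$$
\big(x_i(kh),\hat y_k\big),\qquad 1\le i\le a,\quad0\le k<m .
$$

Near each $\theta\in\Theta$, freeze all but $\delta_n$ coordinates so that $\theta$ is a regular zero of the old equations. Requiring $Y_\rho$ to fit all the samples gives $\delta_n+\kappa$ equations in these coordinates and $\mathbf z$. By (7) and (8), they converge to

$$
y(x_j;\theta)=y_j,\qquad T_\eta\big(z_i+kh\,v_i(\psi)\big)=\hat y_k .
$$

The Jacobian of this limit system is block triangular. Hence each $(\theta,\mathbf z)$ with $\theta\in\Theta$ and $z_i\in Z_{\theta,i}$ is a regular zero. There are at least $R(Q/D^m)^a$ such zeros, and all persist for small $\rho$.

At each resulting network of depth $n+1$, the enlarged sample map has rank $\delta_n+\kappa$. This map factors through $V_{n+1}$, so $\delta_{n+1}\ge\delta_n+\kappa$.

The resulting functions are distinct for small $\rho$. Those coming from different $\theta$ have different limits in (7). Those coming from the same $\theta$ and different $\mathbf z$ have different limits in (8) for some $i$. Finally, their tails are $d^mQ$-rich by Lemma A.1 and (6). If $\delta_{n+1}=\delta_n+\kappa$, they form the required configuration. $\square$

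#### Completion of the proof

**Dimension.** Let $n\ge2r+1$ and $Q_n=d^{m(n-2r-1)}$. By Lemma A.2(1), the parameters with a $Q_n$-rich tail form a nonempty open set. This set contains a point at which $\theta\mapsto y(\cdot\,;\theta)$ has its generic rank $\delta_n$. Choose $\delta_n$ inputs for which the sample map has that rank, and label them by this network. This gives an $(n,1,Q_n)$-configuration.

By Proposition A.5, the integers $\delta_n-\kappa n$ are nondecreasing for $n\ge2r+1$. They are bounded above, because $\delta_n\le P=\kappa(n-1)+k_1+m+1$. So they are constant from some $n_*\ge3r+1$ onward.

Suppose now that $p\ge m$, and let $\delta_n'$ be the dimension for $m$ inputs. A generic first weight matrix factors as $W'[I_m\ X]$. Thus a generic network is $f(x)=T([I_m\ X]x)$, with $T$ a tail of depth $n$. Restricting $f$ to the first $m$ coordinates recovers $T$. The derivatives of $f$ in the other coordinates then recover $X$, provided $\partial_1T,\dots,\partial_mT$ are linearly independent.

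This independence holds for generic $T$ when $n\ge r$, by Lemma A.2(2), since $\partial_wT=0$ would make $\pi_{T,v}$ constant along $w$. Hence $\delta_n=\delta_n'+m(p-m)$. Removing the normalized first layer shows that $\delta'_{n+1}\le\delta'_n+\kappa$. So $\delta_{n+1}=\delta_n+\kappa$ for all $n\ge2r+1$, and we can take $n_*=3r+1$.

**Solutions.** Start with an $(n_*,1,Q_{n_*})$-configuration and apply Proposition A.5 repeatedly. The step from depth $j$ to depth $j+1$ multiplies the number of solutions by at least

$$
(Q_j/D^m)^a=d^{\kappa(j-3r-1)}.
$$

We obtain an $(n,R,Q_n)$-configuration with $\log_dR$ equal to the right side of (5). Its solutions persist, and remain distinct, under all small changes of the inputs and labels. Taking $\mathbb K=\mathbb C$ gives $S_n\ge R$. If $\sigma$ is real-split, taking $\mathbb K=\mathbb R$ gives $S_n^{\mathbb R}\ge R$.

**Local minima.** Let $\theta_1,\dots,\theta_R$ belong to the real configuration, and let $u(\theta)\in\mathbb R^{\delta_n}$ be the vector of residuals. Near $\theta_k$, both $\theta\mapsto y(\cdot\,;\theta)$ and $\theta\mapsto u(\theta)$ have constant rank $\delta_n$, and the second map factors through the first. By the constant rank theorem, $y(\cdot\,;\theta)$ is locally a smooth function of $u$.

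Choose an input $x_*$ at which the $R$ functions take distinct values, and a label $y_*$ below all these values. Near $\theta_k$ write

$$
(y(x_*;\theta)-y_*)^2=h_k(u).
$$

The numbers $h_k(0)$ are distinct. Form a data set from $N$ copies of each original sample and one copy of $(x_*,y_*)$. Near $\theta_k$ its loss is

$$
\mathcal L=N\|u\|^2+h_k(u).
$$

For large $N$, this function of $u$ has a nondegenerate local minimum at a point $u=O(1/N)$, with value $h_k(0)+O(1/N)$. Since $\theta\mapsto u$ is a submersion, this gives a local minimum of $\mathcal L$ in the full parameter space. The $R$ values are distinct for large $N$, so $\Lambda_n\ge R$. $\square$

## References

[1] Q. Chen, W. Hao, J. He, A weight initialization based on the linear product structure for neural networks, arXiv:2109.00125.

[2] A. J. Sommese, C. W. Wampler, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.

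[3] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput. 24 (1987) 101–113.

[4] Q. Liao, T. Poggio, Theory II: Landscape of the empirical risk in deep learning, arXiv:1703.09833.

[5] D. Mehta, T. Chen, T. Tang, J. D. Hauenstein, The loss surface of deep linear networks viewed through the algebraic geometry lens, arXiv:1810.07716.

[6] A. Bharadwaj, S. Hoşten, Complex critical points of deep linear neural networks, arXiv:2301.12651.

[7] J. Kileel, M. Trager, J. Bruna, On the expressive power of deep polynomial neural networks, arXiv:1905.12207.

[8] G. L. Marchetti, V. Shahverdi, S. Mereta, M. Trager, K. Kohn, Algebra unveils deep learning: an invitation to neuroalgebraic geometry, arXiv:2501.18915.

[9] B. Finkel, J. I. Rodriguez, C. Wu, T. Yahl, Activation degree thresholds and expressiveness of polynomial neural networks, arXiv:2408.04569.

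[10] K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella, Linear independence of polynomial compositions and identifiability of deep neural networks, arXiv:2608.27113.

[11] K. Kubjas, J. Li, M. Wiesmann, Geometry of polynomial neural networks, arXiv:2402.00949.

[12] G. Graziani, On the Euclidean distance degree of shallow polynomial networks, arXiv:2601.16071.

[13] V. Shahverdi, G. L. Marchetti, K. Kohn, On the geometry and optimization of polynomial convolutional networks, arXiv:2410.00722.

[14] O. Viro, Gluing of plane real algebraic curves and constructions of curves of degrees 6 and 7, Lecture Notes in Math. 1060, Springer, 1984, 187–200.

[15] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, NeurIPS, 2014.

[16] P. Kidger, T. Lyons, Universal approximation with deep narrow networks, COLT, 2020.

[17] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898, Springer, 1981, 366–381.

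[18] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.
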